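\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf Optimal Linear Convergence of Constrained Distributed Optimization with Arbitrary Spatio-Temporal Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the order of the best linear rate for distributed optimization with linear equality constraints and spatio-temporal (ST) compression. The existing compressed saddle-point algorithm is first shown to fail, for all stepsizes, with a certain ST compressor. For local constraints, a sample-and-hold splitting algorithm is then proposed. It converges linearly with every ST compressor, even a different one on each link, and needs no global small-gain condition. When tuned, it reaches accuracy $\varepsilon$ in $\mathcal O(D\sqrt{\kappa_f\kappa_A}\log(1/\varepsilon))$ rounds and $\mathcal O(\sqrt{\kappa_f}\log(1/\varepsilon))$ gradient evaluations per agent. Here $\kappa_f$ and $\kappa_A$ are the condition numbers of the costs and the constraints, and $D$ is the diameter of the network when the length of a link is the time its compressor needs to halve an error. The same results are obtained for coupled equality constraints, and the linear rate extends to local linear inequalities. A lower bound for span algorithms shows that the round complexity is optimal on every graph and for every assignment of halving times.
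\end{abstract}

\section{Introduction}

In sensor networks, power systems and multi-agent learning, a group of agents must often minimize a sum of private costs by exchanging messages with neighbors. The first consensus-based methods converged sublinearly \cite{NO}. For smooth strongly convex costs and exact communication, the optimal linear rate is now known: it depends on the square roots of the condition numbers of the costs and the network \cite{Scaman,KSR}.

A similar theory is available for linear equality constraints. Optimal methods were obtained for the centralized problem in \cite{Salim}, for coupled constraints in \cite{Y24}, for private constraints on a shared variable in \cite{Y26}, and for coupled constraints that involve a shared variable in \cite{Ob}. The distributed methods among these exchange exact vectors.

When bandwidth is limited, messages have to be compressed. Compressing the difference between a state and a filtered copy preserves linear convergence for unconstrained problems \cite{Choco,LEAD,COLD}, and repeated compression has been combined with accelerated gossip in \cite{Yang}. Douglas--Rachford splitting with sufficiently accurate compressors is studied in \cite{Take}. The ST compressors of \cite{ST} form a much wider class, described by the stability of an error recursion. The work closest to ours is that of Ren, Wang, Wu and Shi \cite{Ren}, who combine ST compressors with local or coupled equality constraints. Their Theorems 1 and 2 assert that, for each ST compressor, some stepsizes give some linear rate. They give no accelerated rate or lower bound. Moreover, Proposition \ref{prop:ce} below shows that these statements do not hold on the whole ST class.

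This paper makes three contributions. First, we prove linear convergence for every ST compressor and all admissible parameters of a new algorithm, assuming strong convexity only for the total cost on the feasible set. Second, we obtain an accelerated rate with no logarithmic overhead, in which the halving times of the links add along paths. Compression does not increase the order of the number of gradient evaluations. Third, we prove a matching lower bound on each graph and for each assignment of halving times. To our knowledge, no accelerated rate was previously available for these constrained problems with compression, even for contractive compressors.

Several ingredients come from earlier work. The edge variables are those of relaxed ADMM \cite{Bast}, and we analyze them by passivity, as is done for delays in \cite{Hat}. Repeated compression of a frozen vector appears in \cite{Huang}. Link gains inversely proportional to delays appear in \cite{Even}, and shortest-path times in \cite{Tyurin}. We also use Nesterov's acceleration \cite{Nes}, gradient sliding \cite{Lan} and restarts at averages \cite{App}. The lower bound builds on the chain constructions of \cite{Nes,Scaman,Salim}. The new steps are a dissipation inequality valid for any ST compressor and an error bound in norms weighted by the halving times.

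\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_l$ for coordinate vectors and $[a;b]$ for stacking. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. A sum $\sum_{ij}$ runs over ordered pairs of neighbors.

\section{Problem Formulation}

\subsection{Constrained Distributed Optimization}

Let $\mathrm{G=(V,E)}$ be a connected undirected graph with $n\ge2$ agents. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Agent $i$ holds $f_i:\R^d\to\R$, $A_i\in\R^{q\times d}$ and $b_i\in\R^q$. The agents must agree on the minimizer $x^*$ of $f:=\sum_if_i$ over a set $\cX$. As in \cite{Ren}, there are two cases.
\begin{itemize}
\item[P1)] Distributed constraints: $\cX=\bigcap_iX_i$, where $X_i:=\{x:A_ix=b_i\}$.
\item[P2)] Coupled constraints: $\cX=\{x:\sum_i(A_ix-b_i)=0\}$. Here we put $X_i:=\R^d$.
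\end{itemize}

\begin{assumption}\label{ass}
The set $\cX$ is nonempty. Each $f_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$. The restriction of $f$ to $\cX$ is $\mu$-strongly convex, where $0<\mu\le L:=\sum_iL_i$.\fin
\end{assumption}

In \cite{Ren}, the function $\sum_if_i(x_i)$ is assumed strongly convex. Read literally, this makes every $f_i$ strongly convex. The other possible reading, which allows nonconvex $f_i$, is covered by Proposition \ref{prop:nc}.

Let $s_A$ be the least positive singular value of $[A_1;\dots;A_n]$ in P1 and of $\sum_iA_i$ in P2, with $s_A:=1$ if that matrix is zero. Put $p_i:=L_i/L$ and $\kappa_f:=L/\mu$. Let $\kappa_A$ be the least number $\ge1$ such that, for all $i$,
\begin{equation}\label{kA}
\|A_i\|^2\le\kappa_As_A^2\,p_i\quad\text{(P1)},\qquad\qquad \|A_i\|^2\le\kappa_As_A^2\,p_i^2\quad\text{(P2)}.
\end{equation}

\subsection{The ST Compressors}

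\begin{definition}[\cite{ST,Ren}]\label{def:st}
A map $\Cb:\R^d\times\mathbb N\to\R^d$ is an ST compressor if $\|\Cb(e,t)\|\le L_c\|e\|$ for some $L_c$, and if for some $\kappa_0>0$ the origin of $e_{t+1}=e_t-\kappa_0\Cb(e_t,t)$ is uniformly globally exponentially stable.\fin
\end{definition}

We absorb $\kappa_0$ into $\Cb$. An integer $\tau\ge1$ is a \emph{halving time} if $\|e_{t+\tau}\|\le\|e_t\|/2$ for every starting time $t$ and every $e_t$. For an ST compressor, all sufficiently large integers are halving times. Sending one coordinate per round in cyclic order gives $\tau=d$. A compressor with $\|\Cb(e,t)-e\|^2\le(1-\delta)\|e\|^2$ admits $\tau=\lceil2/\delta\rceil$.

The link from $i$ to $j$ has its own ST compressor $\Cb_{ij}$, and $\tau_{ij}=\tau_{ji}$ is a halving time for both directions. We denote by $D$ the diameter of $\mathrm G$ with edge lengths $\tau_{ij}$.

Definition \ref{def:st} concerns a filter with a constant input. It gives no control when the input moves, since stability of a discontinuous recursion need not be robust \cite{KT}. The proof in \cite{Ren} uses such robustness, which contractive compressors do have. In general it cannot be dispensed with.

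\begin{proposition}\label{prop:ce}
There are an ST compressor with halving time $2$ and an instance of P1 with two strongly convex quadratic costs for which the algorithm CDC-DE of \cite{Ren}, started at zero, fails to converge to $x^*$ for all stepsizes $\eta,\kappa>0$.\fin
\end{proposition}

The network and the compressors will enter our rate through one number.

\begin{definition}\label{def:bal}
Symmetric edge weights $c_{ij}\ge0$ are $H$-balanced if $\tau_{ij}\le H$ whenever $c_{ij}>0$, if $\sum_{ij}c_{ij}\tau_{ij}\le2H$, and if every $w\in\R^n$ with $\sum_ip_iw_i=0$ satisfies
\begin{equation}\label{bal}
H\sum_ip_iw_i^2+\sum_{ij}c_{ij}\tau_{ij}w_i^2\le4H^2\sum_{ij}\frac{c_{ij}}{\tau_{ij}}(w_i-w_j)^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:bal}
i) Take a rooted shortest-path tree for the lengths $\tau_{ij}$. Give each tree edge the sum of $p_l$ over the agents $l$ below it, and give the other edges weight zero. These weights are $D$-balanced.

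ii) If $p_i=1/n$ and $\tau_{ij}=\tau$ throughout, the weights $c_{ij}=-\mathbf L_{ij}/(n\sqrt{\lambda_2\lambda_n})$ are $H$-balanced with $H=\tau\sqrt{\lambda_n/\lambda_2}$.\fin
\end{lemma}

\section{Main Results}

\subsection{Compressed Splitting with Distributed Linear Equality Constraints}

We freeze the input of each filter for one halving time, and we read its output only at the end of that time. Gradients are held in the same way for $P$ rounds.

The \emph{admissible parameters} are any symmetric edge weights $\rho_{ij}\ge0$ whose support connects all agents, any $\theta\in(0,1]$, any integer $P\ge1$, and any multiple $N$ of $P$ with $N\ge\tau_{ij}$ on that support. Edges with $\rho_{ij}=0$ are deleted from the algorithm and its analysis.

The algorithm runs in epochs of $2N$ rounds. Round $k\in\{0,\dots,2N-1\}$ of epoch $s$ takes place at time $t=2Ns+k$. Agent $i$ stores $x_i,u_i$ and a vector $z_{ij}$ for each neighbor. Both ends of the link from $i$ to $j$ store its filter $\sigma_{ij}$. A circle marks a held value:
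\[
(x^\circ_{i,k},u^\circ_{i,k}):=(x_i,u_i)\text{ at round }P\lfloor k/P\rfloor,\qquad
(z^\circ_{ij,k},\sigma^\circ_{ij,k}):=(z_{ij},\sigma_{ij})\text{ at round }\tau_{ij}\lfloor k/\tau_{ij}\rfloor .
\]
The Sample-and-Hold Splitting algorithm for distributed equalities (SHS-DE) is
\begin{equation}\label{alg}
\begin{aligned}
g_{i,k}&=\nabla f_i\big((1-\theta)u^\circ_{i,k}+\theta x^\circ_{i,k}\big),\\
y_{i,k}&=\arg\min_{y\in X_i}\Big\{\ip{g_{i,k}}{y}+\theta L_i\|y-x^\circ_{i,k}\|^2+\tfrac12\textstyle\sum_j\rho_{ij}\|y-\sigma^\circ_{ji,k}\|^2\Big\},\\
x_{i,k+1}&=x_{i,k}+(y_{i,k}-x^\circ_{i,k})/P,\\
u_{i,k+1}&=u_{i,k}+\theta(y_{i,k}-u^\circ_{i,k})/P,\\
z_{ij,k+1}&=z_{ij,k}+(2w_{i,k}-\sigma^\circ_{ij,k}-\sigma^\circ_{ji,k})/(32\tau_{ij}),\\
\sigma_{ij,k+1}&=\sigma_{ij,k}+\Cb_{ij}(z^\circ_{ij,k}-\sigma_{ij,k},t),
\end{aligned}
\end{equation}
with $w_{i,k}:=y_{i,k}$. The next epoch starts with $(x,u,z,\sigma)$ equal to the average of $(x_k,u_k,z_k,\sigma^\circ_k)$ over $N\le k<2N$. This step needs no communication. We write $x_i(t)$ for the state $x_i$ at time $t$. Initially $u_i=x_i(0)\in X_i$ and $z=\sigma=0$.

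Each directed link carries one compressor output per round and nothing else. The second line of \eqref{alg} is a projection onto $X_i$. The initial error will be measured by
\[
R^2:=\kappa_f\kappa_A\sum_ip_i\|x_i(0)-x^*\|^2+\|x^*\|^2+\sum_i\frac1{p_i}\Big(\frac{\|\nabla f_i(x^*)\|^2}{\mu L}+\frac{\|A_ix^*-b_i\|^2}{\kappa_As_A^2}\Big),
\]
which depends on neither the edges nor the compressors. Its last term vanishes in P1.

\begin{theorem}\label{th:de}
Consider P1 under Assumption \ref{ass}, with arbitrary ST compressors $\Cb_{ij}$.

i) For all admissible parameters, SHS-DE satisfies $\|x_i(t)-x^*\|^2=\mathcal O(\beta^t)$ for every $i$ and some $\beta\in(0,1)$.

ii) There is an absolute constant $C_0$ with the following property. If the weights $c_{ij}$ are $H$-balanced and
\begin{equation}\label{tune}
\theta=\kappa_f^{-1/2},\qquad P=\lceil H\sqrt{\kappa_A}\rceil,\qquad N=P\lceil C_0\sqrt{\kappa_f}\rceil,\qquad\rho_{ij}=c_{ij}\sqrt{\mu L}\,P/H,
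\end{equation}
then for all $t\ge0$,
\begin{equation}\label{rate}
\sum_ip_i\|x_i(t)-x^*\|^2\lesssim R^2\,2^{-t/(2N)} .
\end{equation}
Thus, for $\varepsilon\le1/2$, an error $\varepsilon R^2$ is reached in $\mathcal O(H\sqrt{\kappa_f\kappa_A}\log(1/\varepsilon))$ rounds with $\mathcal O(\sqrt{\kappa_f}\log(1/\varepsilon))$ gradient evaluations per agent. One can always take $H=D$.\fin
\end{theorem}

\begin{remark}\rm
For equal $L_i$ and a common $\tau$, Lemma \ref{lem:bal} ii) gives $\mathcal O(\tau\sqrt{\kappa_f\kappa_A\lambda_n/\lambda_2}\log(1/\varepsilon))$ rounds. At $\tau=1$, this is the optimal uncompressed communication bound of \cite[Theorem 4.1]{Y26}. For unequal links, the slowest one need not slow the whole network by its own factor. On a path with one link of halving time $\tau$ and all others exact, $D=n-2+\tau$, whereas $\tau\sqrt{\lambda_n/\lambda_2}$ is of order $n\tau$.

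These gains have a cost. Unlike \cite{Ren,Y26}, we send different messages to different neighbors and solve a local linear system with a fixed matrix. We do not optimize the number of products with $A_i$.\fin
\end{remark}

The algorithm also handles inequalities, with no rank condition, Slater point or strict complementarity.

\begin{proposition}\label{prop:ineq}
In P1, let $X_i=\{x:A_ix\le b_i\}$. Let $s_A$ be the least singular value among all submatrices formed by linearly independent rows of $[A_1;\dots;A_n]$. Then Theorem \ref{th:de} i) holds. With \eqref{tune}, one has $\|x_i(t)-x^*\|^2=\mathcal O(2^{-t/(2N)})$, with a prefactor depending on the instance.\fin
\end{proposition}

\subsection{Compressed Splitting with Coupled Linear Equality Constraints}

In P2, the agents must also agree on a multiplier. We therefore put $w_{i,k}:=[y_{i,k};\nu_{i,k}]\in\R^{d+q}$ and let $z_{ij},\sigma_{ij}\in\R^{d+q}$. The two blocks may be compressed together, or separately with a common halving time. Given a further parameter $\gamma>0$, the algorithm SHS-CE replaces the second line of \eqref{alg} by
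\begin{equation}\label{algce}
\begin{bmatrix}g_{i,k}+2\theta L_i(y_{i,k}-x^\circ_{i,k})+\gamma A_i^\top\nu_{i,k}\\ \gamma(b_i-A_iy_{i,k})\end{bmatrix}+\sum_j\rho_{ij}(w_{i,k}-\sigma^\circ_{ji,k})=0 .
\end{equation}
This system has a unique solution because its matrix has a positive definite symmetric part. All other steps are unchanged.

\begin{theorem}\label{th:ce}
Consider P2 under Assumption \ref{ass}, with arbitrary ST compressors. SHS-CE satisfies conclusion i) of Theorem \ref{th:de} for all admissible parameters and all $\gamma>0$. It satisfies conclusion ii) with \eqref{tune} and $\gamma=\sqrt{\mu L}/s_A$.\fin
\end{theorem}

Linear convergence for suitable parameters survives without local convexity.

\begin{proposition}\label{prop:nc}
Remove the convexity of the individual $f_i$ from Assumption \ref{ass}. Take $\theta=P=1$ and $\rho_{ij}=\gamma=\rho$, and replace $L_i$ by $\rho$ in \eqref{alg} and \eqref{algce}. For all sufficiently large $\rho$, SHS-DE and SHS-CE converge linearly for P1 and P2, respectively.\fin
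\end{proposition}

\subsection{Optimality of the Round Complexity}

We use a span model in the spirit of \cite{Scaman,Salim}. Agent $i$ owns subspaces $\mathcal M_i\subset\R^d$ and $\mathcal M_i'\subset\R^q$, both initially zero. Between rounds it may compute without limit. For $x\in\mathcal M_i$, $\nu\in\mathcal M_i'$ and $\alpha>0$, it may add $\nabla f_i(x)$, $\operatorname{prox}_{\alpha f_i}(x)$ and $A_i^\top\nu$ to $\mathcal M_i$, and it may add $A_ix$ and $b_i$ to $\mathcal M_i'$. In round $t$, it may pass any number of its vectors through $\Cb_{ij}(\cdot,t)$, and both ends keep the outputs. Its estimate $x_i(t)$ must lie in $\mathcal M_i$.

We call such a method a \emph{span algorithm}. Our algorithms, started at the projections of zero onto $X_i$, are of this kind, since the matrix inverses they use are matrix polynomials.

\begin{theorem}\label{th:lb}
Fix any connected graph and any positive integers $\tau_{ij}=\tau_{ji}$. There are linear ST compressors with these halving times for which the following holds. For all $K_f\ge3$, $K_A\ge18$ and $t\ge0$, each of P1 and P2 has an instance with $\kappa_f=K_f$ and $\kappa_A\le K_A$ on which every span algorithm satisfies, at every agent,
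\[
\|x_i(t)-x^*\|^2\ge10^{-5}\exp\Big(-\frac{54\,t}{D\sqrt{K_fK_A}}\Big)\|x^*\|^2 .
\]
The costs are strongly convex quadratics, and $R^2\lesssim K_fK_A\|x^*\|^2$ for $x_i(0)=0$.\fin
\end{theorem}

Consequently, once $\varepsilon$ is below a small absolute multiple of $(K_fK_A)^{-2}$, the optimal worst-case number of rounds for error $\varepsilon R^2$ in this model is $\Theta(D\sqrt{K_fK_A}\log(1/\varepsilon))$. The worst case is over dimensions, instances and compressors with the given halving times. Restricted classes, such as that of Lemma \ref{lem:bal} ii), can be easier.

\section{Conclusion}

We have shown that sampling and holding the filters makes every ST compressor usable for linearly constrained distributed optimization. For local and coupled equalities, the resulting algorithms converge linearly for all admissible parameters. When tuned, they have optimal round complexity in the span model on every network. It remains open whether the same bound can be reached with one broadcast message per agent, or without knowledge of $\mu$ and $s_A$.

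\appendix

\section{Proof of Proposition \ref{prop:ce}}

With $\kappa_0=1$, the algorithm CDC-DE is
\begin{align*}
x_i^+&=x_i-\kappa\Big(\sum_j\mathbf L_{ij}(x_{j,c}+\lambda_{j,c})+A_i^\top\nu_i+\eta\nabla f_i(x_i)+A_i^\top(A_ix_i-b_i)\Big),\\
\nu_i^+&=\nu_i+\kappa(A_ix_i-b_i),\qquad\lambda_i^+=\lambda_i+\kappa\sum_j\mathbf L_{ij}x_{j,c}.
\end{align*}
Here $x_{i,c}=\sigma_i^+=\sigma_i+\Cb(x_i-\sigma_i,t)$, and the dual state $\lambda_i$ is filtered into $\lambda_{i,c}$ in the same way. Take $n=2$, $d=4$, $A_i=\mathbf e_4^\top$, $b_i=0$ and
\[
f_1(x)=\tfrac12\sum_{l=1}^3l\,([x]_l-1)^2+\tfrac12[x]_4^2,\qquad f_2(x)=\tfrac12\|x\|^2 .
\]
Then $x^*=[1/2;2/3;3/4;0]$. Define
\[
\mathcal T_t:=\Big\{\sum_{l=1}^3\big(1-(1-lh)^t\big)\mathbf e_l:\ h>0\Big\},\qquad
\Cb(e,t):=\begin{cases}0,&e\in\mathcal T_t,\\ e,&e\notin\mathcal T_t.\end{cases}
\]

We claim that $\mathcal T_t\cap\mathcal T_{t+1}=\emptyset$. This is clear for $t=0$. For $t\ge1$, suppose that $\alpha_l:=(1-lh)^t=(1-lh')^{t+1}$ for $l=1,2,3$. The even exponent gives $\alpha_l\ge0$. The odd exponent then gives $\alpha_1>\alpha_2>\alpha_3\ge0$, so its bases for $l=1,2$ are positive. The same is true of the even exponent, because a nonpositive base at $l=2$ would force $\alpha_3>\alpha_2$. Hence $1-lh=(1-lh')^{(t+1)/t}$ for $l=0,1,2$. The left side is affine in $l$ and the right side is strictly convex, a contradiction.

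The recursion $e_{t+1}=e_t-\Cb(e_t,t)$ therefore never increases the norm and reaches zero within two steps. So $\Cb$ is an ST compressor with halving time $2$.

Now start CDC-DE at zero. By induction, $x_1$ at time $t$ is the point of $\mathcal T_t$ with $h=\kappa\eta$, every compressor output is zero, and all other states stay zero. In particular, $x_2=0\ne x^*$ at all times. The same run is a trajectory of the coupled algorithm CDC-CE of \cite{Ren}, whose additional states stay zero.\fin

\section{Proof of Lemma \ref{lem:bal}}

Write $S:=\sum_{ij}c_{ij}(w_i-w_j)^2/\tau_{ij}$.

i) Let $o$ be the root. The tree path from $o$ to any agent $l$ has length at most $D$. Thus $\tau_{ij}\le D$ on the tree and $\sum_{ij}c_{ij}\tau_{ij}\le2D$. Let $S_l$ be the sum of $(w_i-w_j)^2/\tau_{ij}$ over the edges of this path, so that $\sum_lp_lS_l=S/2$. By Cauchy--Schwarz, $(w_i-w_o)^2\le DS_l$ for every $i$ on the path. Summing with weights $p_l$ gives
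\[
\sum_lp_lw_l^2+w_o^2=\sum_lp_l(w_l-w_o)^2\le DS/2,\qquad\sum_{ij}c_{ij}\tau_{ij}(w_i-w_o)^2\le D^2S .
\]
The left side of \eqref{bal} is therefore at most $D\sum_lp_lw_l^2+4Dw_o^2+2D^2S\le4D^2S$.

ii) Clearly $\tau\le H$. Since $\mathbf L_{ii}\le\lambda_n$, we have $\sum_jc_{ij}\tau\le H/n$ for each $i$. This gives the second condition and bounds the left side of \eqref{bal} by $2H\|w\|^2/n$. Finally, $w^\top\mathbf Lw\ge\lambda_2\|w\|^2$ gives $S\ge2\|w\|^2/(nH)$.\fin

\section{Proof of Theorems \ref{th:de} and \ref{th:ce}}

For families $w=(w_i)$ on the agents and $a=(a_{ij})$ on the links, put
\[
\|w\|_p^2:=\sum_ip_i\|w_i\|^2,\quad\|w\|_{1/p}^2:=\sum_i\frac{\|w_i\|^2}{p_i},\quad\|a\|_\tau^2:=\sum_{ij}\rho_{ij}\tau_{ij}\|a_{ij}\|^2,\quad\|a\|_*^2:=\sum_{ij}\frac{\rho_{ij}}{\tau_{ij}}\|a_{ij}\|^2 .
\]
Also put $\langle w\rangle:=\sum_ip_iw_i$, $w_i^\perp:=w_i-\langle w\rangle$, $\widehat w_{ij}:=w_i$ and $(\partial w)_{ij}:=w_i-w_j$. A single vector is identified with a constant family.

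\subsection{Optimal Solutions and Equilibria}

In P1, let $J$ be the identity and $G_i$ the normal cone map of $X_i$. In P2, let $Jy:=[y;0]$ and $G_i([y;\nu]):=\{\gamma[A_i^\top\nu;\,b_i-A_iy]\}$. In both cases $G_i$ is monotone and its graph is an affine space.

A \emph{configuration} is a tuple $(w,v,\delta,a)$ such that, for all $i$,
\begin{equation}\label{conf}
v_i\in G_i(w_i),\qquad v_i+J\big(\nabla f_i(x^*)+\delta_i\big)+\sum_j\rho_{ij}(w_i-a_{ji})=0 .
\end{equation}
Configurations form an affine space. Each round of the algorithm produces one, with
\[
a_k=\sigma^\circ_k,\qquad\delta_{i,k}=g_{i,k}-\nabla f_i(x^*)+2\theta L_i(y_{i,k}-x^\circ_{i,k}).
\]
To a configuration we attach $y_i:=J^\top w_i\in X_i$, the residual $r_{ij}:=2w_i-a_{ij}-a_{ji}$ and the antisymmetric flow $\phi_{ij}:=\rho_{ij}(a_{ij}-a_{ji})/2$. Substitution gives
\begin{gather}
w_i-w_j=\tfrac12(r_{ij}-r_{ji}),\qquad a_{ij}=w_i-\tfrac12r_{ij}+\phi_{ij}/\rho_{ij},\label{id1}\\
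v_i+J\big(\nabla f_i(x^*)+\delta_i\big)+\sum_j\phi_{ij}+\tfrac12\sum_j\rho_{ij}r_{ij}=0,\label{id2}\\
\sum_iv_i+J\nabla f(x^*)=-J\sum_i\delta_i-\tfrac12\sum_{ij}\rho_{ij}r_{ij}.\label{id3}
\end{gather}

Let $\cZ$ be the set of all $a$ that occur in configurations with $y=x^*$, $\delta=0$ and $r=0$. In such a configuration all $w_i$ are equal, by \eqref{id1}.

A \emph{KKT pair} consists of a vector $w^*$ with $J^\top w^*=x^*$ and vectors $v_i^*\in G_i(w^*)$ with $\sum_iv_i^*+J\nabla f(x^*)=0$. One exists because the constraints are linear. By connectivity, there is an antisymmetric $\phi^*$ with $\sum_j\phi^*_{ij}=-v_i^*-J\nabla f_i(x^*)$. For every such flow,
\begin{equation}\label{zstar}
z^*:=(w^*+\phi^*_{ij}/\rho_{ij})_{ij}\in\cZ .
\end{equation}
Thus the affine map $(w,v,\delta,a)\mapsto(y-x^*,\delta,r)$ has a zero among the configurations. By linear algebra, there is a constant $C$, depending on the data and the parameters, such that every configuration satisfies
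\begin{equation}\label{soft}
\min_{z^*\in\cZ}\|a-z^*\|_\tau^2\le C\big(\|y-x^*\|^2+\|\delta\|^2+\|r\|^2\big).
\end{equation}

Define $h_i(x):=f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}\ge0$. The standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{Nes} give
\begin{equation}\label{coco}
\frac{\|\nabla h_i(x)\|^2}{2L_i}\le h_i(x)\le\ip{\nabla h_i(x)}{x-x^*}-\frac{\|\nabla h_i(x)\|^2}{2L_i}.
\end{equation}
For a family $x=(x_i)$, put $h(x):=\sum_ih_i(x_i)$ and
\[
\Phi(x):=L\kappa_A\|x^\perp\|_p^2+Ls_A^{-2}\Big\|\sum_i(A_ix_i-b_i)\Big\|^2,
\]
where the second term is included only in P2. The function $\sqrt{\Phi(x)}$ is a seminorm of $x-x^*$.

\begin{lemma}\label{lem:grow}
If $x_i\in X_i$ for all $i$, then $\mu\|x-x^*\|_p^2\lesssim h(x)+\Phi(x)$.
\end{lemma}

{\em Proof:} Let $\tilde x$ be the projection of $\langle x\rangle$ onto $\cX$. The quantity $s_A\|\langle x\rangle-\tilde x\|$ is at most $(\sum_i\|A_ix_i^\perp\|^2)^{1/2}$ in P1, and at most $\|\sum_i(A_ix_i-b_i)\|+\sum_i\|A_ix_i^\perp\|$ in P2. By \eqref{kA}, in both cases
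\begin{equation}\label{proj}
L\|x-\tilde x\|_p^2\lesssim\Phi(x).
\end{equation}
Smoothness and \eqref{coco} give $h_i(\tilde x)\le2h_i(x_i)+L_i\|x_i-\tilde x\|^2$. Strong convexity on $\cX$ gives $\frac\mu2\|\tilde x-x^*\|^2\le\sum_ih_i(\tilde x)$. The claim follows from the triangle inequality and $\mu\le L$.\fin

\subsection{Dissipation within an Epoch}

Put $e_k:=z_k-\sigma_k^\circ$. The next lemma is the only place where the compressors enter.

\begin{lemma}\label{lem:link}
Fix a link and omit its indices. For every vector $z^*$ and $0\le K\le2N$,
\begin{multline*}
32\tau\big(\|z_K-z^*\|^2+\mathbf 1_{K\ge\tau}\|e_K\|^2\big)+\tfrac13\sum_{k<K}\big(\|r_k\|^2+\|e_k\|^2\big)\\
\le32\tau\big(\|z_0-z^*\|^2+\|e_0\|^2\big)+\sum_{k<K}\big(\|a_k+r_k-z^*\|^2-\|a_k-z^*\|^2\big).
\end{multline*}
\end{lemma}

{\em Proof:} Block $m$ consists of the rounds $m\tau\le k<(m+1)\tau$. Let $B_m$ be the sum of $\|r_k\|^2$ over the rounds $k<K$ of this block. Put $B:=\sum_mB_m$, $\epsilon_m:=\|e_{m\tau}\|$ and $M:=\lfloor K/\tau\rfloor$.

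Since $z_{k+1}-z_k=r_k/(32\tau)$, up to round $K$ the vector $z$ moves by at most $\ell_m:=(B_m/(1024\tau))^{1/2}$ during block $m$. The filter input is constant during a block, so a complete block gives $\|z_{m\tau}-\sigma_{(m+1)\tau}\|\le\epsilon_m/2$. Hence
\[
\epsilon_{m+1}^2\le\tfrac12\epsilon_m^2+2\ell_m^2\quad(m<M),\qquad\|e_k\|^2\le\tfrac32\epsilon_m^2+3\ell_m^2\quad(k\le K\text{ in block }m).
\]
The first inequality yields $\sum_{m\le M}\epsilon_m^2\le2\epsilon_0^2+4\sum_m\ell_m^2$ and $\epsilon_M^2\le2^{-M}\epsilon_0^2+2\sum_{m<M}\ell_m^2$. The second then yields
\[
\sum_{k<K}\|e_k\|^2\le3\tau\epsilon_0^2+\tfrac9{1024}B,\qquad\mathbf 1_{K\ge\tau}\,\tau\|e_K\|^2\le\tfrac34\tau\epsilon_0^2+\tfrac3{1024}B .
\]
Consequently,
\begin{equation}\label{filt}
\tfrac73\sum_{k<K}\|e_k\|^2+32\tau\mathbf 1_{K\ge\tau}\|e_K\|^2\le32\tau\|e_0\|^2+\tfrac{117}{1024}B .
\end{equation}
On the other hand, $z_k=a_k+e_k$ gives
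\begin{align*}
32\tau\big(\|z_{k+1}-z^*\|^2-\|z_k-z^*\|^2\big)&=2\ip{a_k-z^*}{r_k}+2\ip{e_k}{r_k}+\|r_k\|^2/(32\tau)\\
&\le\|a_k+r_k-z^*\|^2-\|a_k-z^*\|^2-\tfrac{15}{32}\|r_k\|^2+2\|e_k\|^2 .
\end{align*}
Sum over $k<K$, add \eqref{filt}, and use $\frac{15}{32}-\frac{117}{1024}>\frac13$.\fin

\medskip
Now fix $z^*\in\cZ$, with its vectors $w^*$ and $v_i^*$. Since $z^*_{ij}+z^*_{ji}=2w^*$, every configuration satisfies $a_{ij}+r_{ij}-z^*_{ij}=2(w_i-w^*)-(a_{ji}-z^*_{ji})$. By \eqref{conf} and the monotonicity of $G_i$,
\begin{equation}\label{port}
\begin{aligned}
\sum_{ij}\rho_{ij}\big(\|a_{ij}+r_{ij}-z^*_{ij}\|^2-\|a_{ij}-z^*_{ij}\|^2\big)
&=-4\sum_i\ip{w_i-w^*}{v_i-v_i^*+J\delta_i}\\
&\le-4\sum_i\ip{y_i-x^*}{\delta_i}.
\end{aligned}
\end{equation}

Put $u_k':=(1-\theta)u_k^\circ+\theta y_k$. If $k_0$ is a multiple of $P$ and $0\le\ell\le P$, then
\begin{equation}\label{cvx}
(u_{k_0+\ell},x_{k_0+\ell})=\Big(1-\frac\ell P\Big)(u_{k_0},x_{k_0})+\frac1P\sum_{k=k_0}^{k_0+\ell-1}(u_k',y_k).
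\end{equation}
This is a convex combination, so $u_i$ and $x_i$ always stay in $X_i$. Define
\begin{align*}
\psi(u,x)&:=\big(\tfrac1\theta-\tfrac12\big)h(u)+\theta L\|x-x^*\|_p^2,\\
\cE_k&:=4P\psi(u_k,x_k)+32\|z_k-z^*\|_\tau^2+32\|e_k\|_\tau^2,\\
\cD_k&:=h(u_k')+h(u_k^\circ)+\sum_i\frac{\|g_{i,k}-\nabla f_i(x^*)\|^2}{L_i}+\theta L\|y_k-x_k^\circ\|_p^2+\sum_{ij}\rho_{ij}\big(\|r_{ij,k}\|^2+\|e_{ij,k}\|^2\big).
\end{align*}

\begin{lemma}\label{lem:en}
For $N\le K\le2N$, we have $\cE_K+\frac13\sum_{k<K}\cD_k\le\cE_0$. For $K<N$, the same holds after the term $32\|e_K\|_\tau^2$ is removed from $\cE_K$.
\end{lemma}

{\em Proof:} Fix a round and put $m_i:=(1-\theta)u_i^\circ+\theta x_i^\circ$. Then
\[
u_i'-m_i=\theta(y_i-x_i^\circ)=(1-\theta)(u_i^\circ-m_i)+\theta(y_i-m_i).
\]
Smoothness and convexity give
\[
h_i(u_i')\le(1-\theta)h_i(u_i^\circ)+\theta\big(h_i(m_i)+\ip{\nabla h_i(m_i)}{y_i-m_i}\big)+\tfrac12\theta^2L_i\|y_i-x_i^\circ\|^2 .
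\]
Bound $h_i(m_i)$ by the right side of \eqref{coco}. Then use $\delta_i=\nabla h_i(m_i)+2\theta L_i(y_i-x_i^\circ)$ and
\[
2\ip{y_i-x_i^\circ}{y_i-x^*}=\|y_i-x^*\|^2-\|x_i^\circ-x^*\|^2+\|y_i-x_i^\circ\|^2 .
\]
It follows that $\sum_i\ip{y_i-x^*}{\delta_i}$ is at least $\psi(u',y)-\psi(u^\circ,x^\circ)$ plus half of the first four terms of $\cD_k$. By \eqref{cvx} and the convexity of $\psi$,
\[
\sum_{k<K}\big(\psi(u_k',y_k)-\psi(u_k^\circ,x_k^\circ)\big)\ge P\psi(u_K,x_K)-P\psi(u_0,x_0).
\]
To conclude, sum Lemma \ref{lem:link} over the links with weights $\rho_{ij}$ and apply \eqref{port}.\fin

\subsection{Convergence for All Admissible Parameters}\label{sec:all}

In this subsection, constants may depend on the data and the parameters, but not on the epoch. In each epoch, choose $z^*\in\cZ$ to minimize $\cE_0$, and call the minimum $W$. A superscript $+$ refers to the next epoch. Let $\Delta$ be the average of $\sum_{k<K}\cD_k$ over $N\le K<2N$, so that $\Delta\ge\cD_0$. The energy is convex in $(x,u,z,\sigma^\circ)$, so Lemma \ref{lem:en} gives $W^+\le W-\Delta/3$.

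By \eqref{id1}, connectivity and, in P2, the second block of \eqref{id3}, we have $\Phi(y_k)\le C'\cD_k$ for some $C'>0$. For $K\ge N$, the vector $u_K$ is a convex combination of $u_0,y_0,\dots,y_{K-1}$ in which $u_0$ has weight at most $1-\theta$. Hence $\Phi(u_0^+)\le(1-\theta)\Phi(u_0)+C'\Delta$. With $\alpha:=1/(6C')$, we obtain
\begin{equation}\label{desc}
W^++\alpha\Phi(u_0^+)\le W+\alpha\Phi(u_0)-\tfrac16\cD_0-\alpha\theta\Phi(u_0).
\end{equation}

Next, $\Phi(u_0')\le\Phi(u_0)+C'\cD_0$. Apply Lemma \ref{lem:grow} to $u_0$ and $u_0'$, and use $y_0=u_0+(u_0'-u_0)/\theta$. This gives
\begin{equation}\label{obs}
\|y_0-x^*\|^2\le C\big(\cD_0+\Phi(u_0)\big).
\end{equation}
The quantities $h(u_0)$, $\|y_0-x_0\|^2$, $\|\delta_0\|^2$, $\|r_0\|^2$ and $\|e_0\|^2$ are all at most $C\cD_0$. Together with \eqref{soft}, this yields $W\le C(\cD_0+\Phi(u_0))$.

By \eqref{desc}, $W+\alpha\Phi(u_0)$ therefore contracts by a fixed factor in each epoch. Lemma \ref{lem:en} gives
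\begin{equation}\label{out}
4P\theta L\|x_k-x^*\|_p^2\le W
\end{equation}
in every round of the epoch. This proves conclusion i) of both theorems.

\subsection{Error Bounds for the Tuned Parameters}

From now on assume \eqref{tune}, and $\gamma^2s_A^2=\mu L$ in P2. These parameters are admissible, since \eqref{bal} forces the support to be connected and $N\ge H\ge\tau_{ij}$ on it. Put $T:=P/\theta$. Then
\begin{equation}\label{scale}
P\theta L=\mu T,\qquad\rho_{ij}=c_{ij}\mu T/H,\qquad T^2\ge\kappa_f\kappa_AH^2 .
\end{equation}
Definition \ref{def:bal}, applied to each coordinate, becomes
\begin{equation}\label{poin}
\sum_{ij}\rho_{ij}\tau_{ij}\le2\mu T,\qquad\mu T\|w^\perp\|_p^2+\|\widehat{w^\perp}\|_\tau^2\le4H^2\|\partial w\|_*^2 .
\end{equation}

\begin{lemma}\label{lem:flow}
Suppose the vectors $\chi_i:=m_i+\frac12\sum_j\rho_{ij}r_{ij}$ sum to zero. Then there is an antisymmetric $\varphi$ with $\sum_j\varphi_{ij}=\chi_i$ and
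\[
\|(\varphi_{ij}/\rho_{ij})\|_\tau^2\lesssim\frac T{L\kappa_A}\|m\|_{1/p}^2+H^2\|r\|_*^2 .
\]
\end{lemma}

{\em Proof:} Solve the Laplace equation $\sum_j(\rho_{ij}/\tau_{ij})(\pi_i-\pi_j)=\chi_i$ with $\langle\pi\rangle=0$. Let $\varphi_{ij}:=(\rho_{ij}/\tau_{ij})(\pi_i-\pi_j)$. The norm to be bounded equals $\|\partial\pi\|_*$. By \eqref{poin},
\[
\|\partial\pi\|_*^2=2\sum_i\ip{\chi_i}{\pi_i}\le2\|m\|_{1/p}\|\pi\|_p+\|r\|_*\|\widehat\pi\|_\tau\le2H\Big(\frac{2\|m\|_{1/p}}{\sqrt{\mu T}}+\|r\|_*\Big)\|\partial\pi\|_* .
\]
Finally, $H^2/(\mu T)\le T/(L\kappa_A)$ by \eqref{scale}.\fin

\begin{lemma}\label{lem:eb}
Every configuration satisfies $\Phi(y)\lesssim T\|r\|_*^2$ and
\[
\min_{z^*\in\cZ}\|a-z^*\|_\tau^2\lesssim\Gamma:=\mu T\|y-x^*\|_p^2+\frac TL\|\delta\|_{1/p}^2+T^2\|r\|_*^2 .
\]
\end{lemma}

{\em Proof:} By \eqref{id1}, $\|\partial w\|_*\le\|r\|_*$. Thus \eqref{poin} and Cauchy--Schwarz give
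\begin{equation}\label{two}
\mu T\|w^\perp\|_p^2+\|\widehat{w^\perp}\|_\tau^2\le4H^2\|r\|_*^2,\qquad\Big\|\tfrac12\sum_{ij}\rho_{ij}r_{ij}\Big\|^2\le\mu T\|r\|_*^2 .
\end{equation}
The first bound and \eqref{scale} give $L\kappa_A\|y^\perp\|_p^2\le4T\|r\|_*^2$. In P2, the second bound and \eqref{id3} give $\gamma^2\|\sum_i(A_iy_i-b_i)\|^2\le\mu T\|r\|_*^2$. This proves the estimate for $\Phi$.

Let $\Xi$ be the right side of \eqref{id3}. By \eqref{two}, $(T/L)\|\Xi\|^2\lesssim\Gamma$. We claim that some KKT pair satisfies
\begin{equation}\label{kkt}
\mu T\|w-w^*\|_p^2+\frac T{L\kappa_A}\|v-v^*\|_{1/p}^2\lesssim\Gamma .
\end{equation}

In P1, write $v_i=A_i^\top\nu_i$. Let $\nu^*$ be the solution of $\sum_iA_i^\top\nu_i^*=-\nabla f(x^*)$ nearest to $\nu$. Then $s_A\|\nu-\nu^*\|\le\|\Xi\|$. For $v_i^*:=A_i^\top\nu_i^*$, condition \eqref{kA} gives $\|v-v^*\|_{1/p}^2\le\kappa_A\|\Xi\|^2$. Since $w-w^*=y-x^*$, this proves \eqref{kkt}.

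In P2, condition \eqref{kA} reads $\gamma\|A_i\|\le p_i\sqrt{\mu L\kappa_A}$. The first block of \eqref{id3} is
\[
\gamma\Big(\sum_iA_i\Big)^{\!\top}\langle\nu\rangle+\nabla f(x^*)=J^\top\Xi-\gamma\sum_iA_i^\top\nu_i^\perp .
\]
Let $\nu^*$ be the solution of $\gamma(\sum_iA_i)^\top\nu^*=-\nabla f(x^*)$ nearest to $\langle\nu\rangle$, and put $w^*:=[x^*;\nu^*]$. Then
\[
\mu L\|\langle\nu\rangle-\nu^*\|^2\le2\|\Xi\|^2+2\mu L\kappa_A\|w^\perp\|_p^2 .
\]
Multiply by $T/L$ and use \eqref{two} and $\kappa_AH^2\le T^2$. This gives $\mu T\|w-w^*\|_p^2\lesssim\Gamma$. Since $\|v-v^*\|_{1/p}^2\le\mu L\kappa_A\|w-w^*\|_p^2$, we again obtain \eqref{kkt}.

Now apply Lemma \ref{lem:flow} with $m_i:=v_i-v_i^*+J\delta_i$. Its hypothesis holds by \eqref{id3}. By \eqref{id2}, the flow $\phi^*:=\phi+\varphi$ defines a point $z^*\in\cZ$ through \eqref{zstar}. By \eqref{id1},
\[
a_{ij}-z^*_{ij}=w_i^\perp+(\langle w\rangle-w^*)-\tfrac12r_{ij}-\varphi_{ij}/\rho_{ij}.
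\]
Each of the four terms has squared $\tau$-norm $\lesssim\Gamma$. For the first, use \eqref{two}. For the second, use \eqref{poin} and \eqref{kkt}. For the third, use $\tau_{ij}\le H$. For the fourth, use Lemma \ref{lem:flow} and \eqref{kkt}.\fin

\subsection{The Accelerated Rate}

Put $Q:=T\Phi(u_0)$ and $\varsigma:=T/N\le1/C_0$, where $C_0\ge1$ is chosen below. A bar denotes the average over $N\le k<2N$. Lemma \ref{lem:en} gives, for $0\le K\le2N$,
\begin{equation}\label{apri}
\|z_K-z^*\|_\tau^2+Th(u_K)+\sum_{k<2N}\cD_k\lesssim W .
\end{equation}
The averaged tuple $(\bar w,\bar v,\bar\delta,\bar a)$ is a configuration. Its residual telescopes, because $r_{ij,k}=32\tau_{ij}(z_{ij,k+1}-z_{ij,k})$. Also, $\|\delta_k\|_{1/p}^2\lesssim L\cD_k$. Therefore
\begin{equation}\label{avg}
T^2\|\bar r\|_*^2\lesssim\varsigma^2W,\qquad(T/L)\|\bar\delta\|_{1/p}^2\lesssim\varsigma W .
\end{equation}

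\emph{Step 1: infeasibility of $u$.} Let $N\le K\le2N$. By \eqref{alg}, $u_K=\omega u_0+\sum_{k<K}\omega_ky_k$ is a convex combination in which
\[
\omega\le(1-\theta)^{N/P}\le e^{-1/\varsigma}\le\varsigma,\qquad0\le\omega_0\le\dots\le\omega_{K-1}\le1/T .
\]
Indeed, each $y_k$ enters with weight $\theta/P$, and $\ell$ rounds of a later block multiply all earlier weights by $1-\theta\ell/P$. With $\omega_{-1}:=0$, summation by parts and \eqref{apri} give
\[
\Big\|\sum_{k<K}\omega_kr_k\Big\|_*=32\Big\|\sum_{k<K}(\omega_k-\omega_{k-1})(z_K-z_k)\Big\|_\tau\lesssim\frac{\sqrt W}T .
\]
Apply Lemma \ref{lem:eb} to the configuration with weights $\omega_k/(1-\omega)$. The seminorm property of $\sqrt\Phi$, followed by Lemma \ref{lem:grow}, yields
\begin{equation}\label{ub}
T\Phi(u_K)\lesssim W+\varsigma^2Q,\qquad\mu T\|u_K-x^*\|_p^2\lesssim W+Q .
\end{equation}
In particular, $Q^+\lesssim W+\varsigma Q$ by convexity.

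\emph{Step 2: the averaged configuration.} Summing the update of $u$ gives
\begin{equation}\label{tel}
\bar y=\overline{u^\circ}+\varsigma(u_{2N}-u_N).
\end{equation}
Lemma \ref{lem:eb} and \eqref{avg} give $T\Phi(\bar y)\lesssim\varsigma^2W$. With \eqref{ub} and \eqref{tel}, this implies $T\Phi(\overline{u^\circ})\lesssim\varsigma^2(W+Q)$. Convexity and \eqref{apri} give $Th(\overline{u^\circ})\lesssim\varsigma W$. Apply Lemma \ref{lem:grow} to $\overline{u^\circ}$, and use \eqref{ub} and \eqref{tel} once more. This proves the first of the bounds
\begin{equation}\label{ya}
\mu T\|\bar y-x^*\|_p^2\lesssim\varsigma(W+Q),\qquad\min_{\tilde z\in\cZ}\|\bar a-\tilde z\|_\tau^2\lesssim\varsigma(W+Q).
\end{equation}
The second follows from the first, Lemma \ref{lem:eb} and \eqref{avg}.

\emph{Step 3: the restarted state.} The averaging window consists of whole blocks of $P$ rounds. Over one such block, \eqref{cvx} gives
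\[
\sum_kh(u_k)\le\sum_k\big(h(u_k^\circ)+h(u_k')\big),\qquad\sum_k\|x_k-x_k^\circ\|_p^2\le\sum_k\|y_k-x_k^\circ\|_p^2 .
\]
Since $\tau_{ij}\le H\le P\le T$, Jensen's inequality and \eqref{apri} imply
\[
Th(\bar u)+P\theta L\|\bar x-\bar y\|_p^2+\|\bar z-\bar a\|_\tau^2\lesssim\varsigma W .
\]
The next epoch starts at $(\bar x,\bar u,\bar z,\bar a)$. Combining the last display with \eqref{ya} and $P\theta L=\mu T$, we find an absolute constant $C_1\ge1$ such that
\[
W^+\le C_1\varsigma(W+Q),\qquad Q^+\le C_1(W+\varsigma Q).
\]
Choose $C_0:=10C_1^2$ and put $U:=W+Q/(4C_1)$. Then
\[
U^+\le\big(C_1\varsigma+\tfrac14\big)W+\big(C_1+\tfrac14\big)\varsigma Q\le U/2 .
\]

\emph{Step 4: the first epoch.} Take the KKT pair whose multiplier has least norm. By \eqref{kA},
\[
\|w^*\|^2\le\|x^*\|^2+\frac{\|\nabla f(x^*)\|^2}{\mu L},\qquad\|v^*\|_{1/p}^2\le\kappa_A\|\nabla f(x^*)\|^2+\frac{\mu L}{s_A^2}\sum_i\frac{\|A_ix^*-b_i\|^2}{p_i}.
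\]
Moreover, $\|\nabla f(x^*)\|^2\le\sum_i\|\nabla f_i(x^*)\|^2/p_i$. Apply Lemma \ref{lem:flow} with $m_i=-v_i^*-J\nabla f_i(x^*)$ and $r=0$. Together with \eqref{zstar} and \eqref{poin}, it gives a point $z^*\in\cZ$ with $\|z^*\|_\tau^2\lesssim\mu TR^2$. Also, $h(x(0))+\Phi(x(0))\lesssim L\kappa_A\|x(0)-x^*\|_p^2$.

Hence $U\lesssim2^{-s}\mu TR^2$ in epoch $s$, and \eqref{out} gives \eqref{rate}. An epoch has $2N\lesssim H\sqrt{\kappa_f\kappa_A}$ rounds and uses $2N/P\lesssim\sqrt{\kappa_f}$ gradients per agent. This completes the proof of both theorems.\fin

\section{Proof of Propositions \ref{prop:ineq} and \ref{prop:nc}}

\subsection{Linear Inequalities}

Let $A:=[A_1;\dots;A_n]$ and $b:=[b_1;\dots;b_n]$. We first prove two classical bounds of Hoffman type with the constant $s_A$.

Let $\tilde x$ be the projection of $x$ onto $\cX$. By Carath\'eodory's theorem, $x-\tilde x=A^\top\nu$ for some $\nu\ge0$ supported on linearly independent rows active at $\tilde x$. Then $\|x-\tilde x\|^2=\ip\nu{Ax-b}$ and $s_A\|\nu\|\le\|x-\tilde x\|$. Hence $s_A\|x-\tilde x\|\le\|(Ax-b)_+\|$. So \eqref{proj} and Lemma \ref{lem:grow} remain valid.

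Next, let $\nu\ge0$ be supported on the rows active at $x^*$. Let $\nu^*$ be the nearest KKT multiplier, and put $\xi:=\nu^*-\nu$. Consider the set of all $\xi'$ with $A^\top\xi'=A^\top\xi$ whose nonzero entries have the same signs as the corresponding entries of $\xi$, and which vanish where $\xi$ does. This polyhedron is bounded: a nonzero recession direction $\xi''$ would make $\nu^*-\epsilon\xi''$ a nearer multiplier for small $\epsilon>0$. Its vertices are supported on linearly independent rows, so they have norm at most $\|A^\top\xi\|/s_A$. Since $\xi$ lies in their convex hull,
\begin{equation}\label{hoff}
s_A\|\nu-\nu^*\|\le\|A^\top\nu+\nabla f(x^*)\| .
\end{equation}

Normal cone maps are monotone and KKT pairs exist, so Lemma \ref{lem:en} still holds. The derivations of \eqref{desc} and \eqref{obs} are unchanged. They show that $y_0\to x^*$ along the epochs. When $y_i\in X_i$ is close to $x^*$, every row active at $y_i$ is active at $x^*$, so $G_i(y_i)\subset G_i(x^*)$.

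Replace the first condition in \eqref{conf} by $y_i\in X_i$ and $v_i\in G_i(x^*)$. The set $\cZ$ does not change, and the configurations now form a polyhedron. Hoffman's lemma \cite{Hoff} states that, on a polyhedron, the distance to the nonempty zero set of an affine map is at most a constant times the norm of that map. This gives \eqref{soft}. Round $0$ of every sufficiently late epoch is a configuration in the new sense, so Section \ref{sec:all} gives linear convergence.

It follows from Lemma \ref{lem:en} that $y_k\to x^*$ uniformly over the rounds of an epoch. Thus all rounds of late epochs, and their convex combinations, are configurations in the new sense. Lemma \ref{lem:eb} holds for them, with \eqref{hoff} supplying the multiplier. Steps 1--3 then give $U^+\le U/2$ in all late epochs.\fin

\subsection{Nonconvex Local Costs}

Here $x_{k+1}=y_k$ and $\delta_i=\nabla h_i(x_i)+2\rho(y_i-x_i)$. Lemma \ref{lem:link} and the bounds \eqref{soft}, \eqref{proj} and \eqref{port} do not use convexity of the $f_i$.

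Since $\rho_{ij}=\gamma$, relations \eqref{id1}, \eqref{id3} and \eqref{proj} give, in each round, a point $\tilde y\in\cX$ with $\|y-\tilde y\|\le C\|r\|$, where $C$ is independent of $\rho$. Strong convexity on $\cX$ gives $\sum_i\ip{\nabla h_i(\tilde y)}{\tilde y-x^*}\ge\mu\|\tilde y-x^*\|^2$. By Lipschitz continuity and Young's inequality,
\[
\sum_i\ip{\nabla h_i(x_i)}{y_i-x^*}\ge\tfrac\mu2\|\tilde y-x^*\|^2-C'\big(\|r\|^2+\|y-x\|^2\big),
\]
with $C'$ independent of $\rho$. Take $\rho>12C'$ and redefine $\cE_k:=4\rho\|x_k-x^*\|^2+32\|z_k-z^*\|_\tau^2+32\|e_k\|_\tau^2$. Lemma \ref{lem:link} and \eqref{port} give, for some $c>0$ and all $K\ge N$,
\[
\cE_K\le\cE_0-c\big(\|y_0-x^*\|^2+\|y_0-x_0\|^2+\|r_0\|^2+\|e_0\|^2\big).
\]
By \eqref{soft}, the bracket is at least a fixed multiple of $W=\min_{z^*\in\cZ}\cE_0$. By convexity of the energy, $W$ contracts in every epoch. The same estimates give $4\rho\|x_k-x^*\|^2\le W$ in every round.\fin

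\section{Proof of Theorem \ref{th:lb}}

\subsection{The Compressors}

Let $\dist$ be the graph distance for the lengths $\tau_{ij}$, and number the agents so that $\dist(1,2)=D$. Put $o_j:=1$ for odd $j$ and $o_j:=2$ for even $j$. In round $(j-1)D+s$, with $j\ge1$ and $0\le s<D$, let $\Cb_{ii'}$ be zero if
\[
\dist(o_j,i)\le s\quad\text{and}\quad\dist(o_j,i')\ge s+2,
\]
and let it be the identity otherwise. For each $j$, the link is closed for at most $\tau_{ii'}-1$ consecutive rounds, and it is open at $s=D-1$. Every window of $\tau_{ii'}$ rounds thus contains an open round. These are linear ST compressors with the required halving times.

\subsection{The Instance}

Let $m$ be the largest odd integer with $18m^2\le K_A$, so that $m+1\ge\frac23\sqrt{K_A/18}$. Put
\[
\Lambda:=\frac{K_f-1}4\ge\frac{K_f}6,\qquad F:=\Big\lceil\frac{\lfloor t/D\rfloor+2}{m+1}\Big\rceil,\qquad M:=2F .
\]
Index the coordinates by $(g,l)$, with $1\le g\le M$ and $1\le l\le3m$, in lexicographic order. For $l<3m$, constraint row $(g,l)$ is $[x]_{g,l}-[x]_{g,l+1}=0$. The matrix $A_1$ contains the rows with odd $l$ and $A_2$ those with even $l$, each with zero rows in the remaining positions. All other $A_i$ and all $b_i$ are zero.

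In both P1 and P2, the feasible vectors are those that are constant on each group $g$. We have $\|A_1\|^2=\|A_2\|^2=2$, and the spectrum of a path gives $s_A=2\sin(\pi/(6m))\ge1/m$.

Define the orthonormal functionals
\[
\alpha_g(x):=m^{-1/2}\sum_{l\le m}[x]_{g,l},\qquad\beta_g(x):=m^{-1/2}\sum_{l>2m}[x]_{g,l}.
\]
Let $\zeta\in(0,1)$ solve $\Lambda(1-\zeta)^2=3\zeta$. Then $\log(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=\sqrt{3/\Lambda}\le\sqrt{18/K_f}$. Set $f_i(x):=\|x\|^2/(2n)$ for $i\ne1$, and
\[
f_1:=\frac{\|x\|^2}{2n}+\frac\Lambda2\Big((\alpha_1-1)^2+\sum_{g<M}(\beta_g-\alpha_{g+1})^2+(1-\zeta)\beta_M^2\Big).
\]
Assumption \ref{ass} holds with $\mu=1$, $L_1=L_2=2\Lambda+1/n$ and $L_i=1/n$ otherwise. Hence $\kappa_f=K_f$, $p_1=p_2\ge1/3$ and $\kappa_A\le18m^2\le K_A$.

For a feasible vector, write $[x]_{g,l}=\xi_g/\sqrt m$ and $\xi_0:=1$. Then
\[
f(x)=\frac32\sum_{g=1}^M\xi_g^2+\frac\Lambda2\Big(\sum_{g=1}^M(\xi_g-\xi_{g-1})^2+(1-\zeta)\xi_M^2\Big).
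\]
Differentiation shows that the minimizer is $\xi_g=\zeta^g$. In particular, $\|x^*\|^2\ge3\zeta^2\gtrsim1$. Also, $A_ix^*=0$ for all $i$, and $\sum_i\|\nabla f_i(x^*)\|^2/L_i\lesssim K_f(\|x^*\|^2+1)$. Therefore $R^2\lesssim K_fK_A\|x^*\|^2$.

\subsection{Propagation of Information}

List the pairs $(g,l)$ with $m\le l\le2m$ in lexicographic order. For the $j$th pair, let $\cH_j$ consist of two subspaces: the span of the coordinates up to $(g,l)$, and the span of the row indices strictly before $(g,l)$. Since $m$ is odd, the owner of row $(g,l)$ is $o_j$.

Every agent other than $o_j$ preserves $\cH_j$ under its local operations. For the matrices, this holds because only row $(g,l)$ crosses the boundary of $\cH_j$. For $f_1$, each squared term either involves only coordinates inside $\cH_j$, or is a homogeneous term involving only coordinates outside it. Thus the gradient and the proximal maps preserve $\cH_j$.

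We claim that at time $(j-1)D+s\le t$, with $0\le s<D$, all memories lie in $\cH_{j+1}$, and those of agents with $\dist(o_j,i)>s$ lie in $\cH_j$. This is true at time zero. Suppose it is true at a given time. In the next round, an agent at distance greater than $s+1$ from $o_j$ receives nonzero vectors only from agents at distance greater than $s$, so it stays in $\cH_j$. All transmitted vectors lie in $\cH_{j+1}$, and only $o_{j+1}$ can leave $\cH_{j+1}$. That agent is at distance $D$ from $o_j$, so it stays in $\cH_j$ if $s+1<D$. If $s+1=D$, it stays in $\cH_{j+2}$, which is the claim for $j+1$ and $s=0$.

At time $t$, every estimate is therefore supported on the first $F$ groups. Since $M=2F$,
\[
\|x_i(t)-x^*\|^2\ge3\sum_{g=F+1}^{2F}\zeta^{2g}\ge\tfrac12\zeta^{2F}\|x^*\|^2 .
\]
Finally, $F\le t/(D(m+1))+2$ gives
\[
2F\log(1/\zeta)\le\frac{54\,t}{D\sqrt{K_fK_A}}+4\sqrt6,
\]
and $\frac12e^{-4\sqrt6}>10^{-5}$.\fin

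\end{document}
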